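# Rate-Optimal Stepwise Smoothed Quantile Regression for Sub-Gaussian Covariates with Unknown Nested Factors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Covariates that are highly correlated within many blocks can have more latent factors than there are observations. We show that these factors need not be estimated if the blocks are nested. Let the second-moment matrix of the covariates be within a constant factor of that of an $L$-level factor model with $r_\ell$ factors per block on level $\ell$. The blocks, loadings and positive idiosyncratic variances are unknown and arbitrary. Put $q_0=\prod_\ell(r_\ell+1)$. We assume sub-Gaussian covariates and a bounded conditional error density that is bounded below near the quantile. With $s$ relevant covariates among $p\ge n$, stepwise smoothed quantile regression changing up to $q_0$ variables at a time has squared prediction error $O(q_0^2s\log p/n)$ once $n\gtrsim q_0^2s\log p$. For fixed $q_0$ and $s\le p^{1-c}$, this is the minimax rate in polynomial time. Larger steps remove the factor $q_0^2$, and the support is recovered under a signal-strength condition. Steps smaller than $q_0$ can fail even on the population loss. Among loading patterns with boundedly many factors per covariate, a bounded step size works for all loadings exactly when the patterns are nested with bounded $q_0$.

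**Keywords:** quantile regression; multilevel factor model; stepwise regression; best subset selection

**MSC:** 62J07; 62H25; 68Q17

## 1. Introduction

Economic and financial series move together at several scales, such as the market, the sector and the industry. The resulting design matrices can be arbitrarily ill-conditioned. The prediction error of best subset selection is insensitive to this, but choosing $s$ of $p$ variables by exhaustive search takes about $p^s$ fits.

Quantile regression [1] accommodates skewed and heavy-tailed responses, and convolution smoothing [2] makes its loss differentiable. The guarantees for its penalized versions [3,4] depend on eigenvalue conditions. Zhang, Wang and Tian [5] therefore carried the factor adjustment of Fan, Ke and Wang [6] over to smoothed quantile regression; see also [7]. They start from
$$x=\Lambda f+D^{1/2}u,\tag{1}$$
with $D$ diagonal, estimate the factors $f$ by principal components, and run a Lasso on the augmented design. Their analysis presumes a fixed number of accurately estimated factors and an irrepresentable condition. Their motivation, however, is high correlation within blocks. If each of many blocks has its own factors, the dimension of $f$ can exceed the sample size.

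The closest results for such designs are due to Kelner, Koehler, Meka and Rohatgi. For a Gaussian model (1) with $k$ factors in total, their rescaled Lasso has squared error $O((s^2+k)\log p/n)$ in polynomial time [8]. Their earlier methods need a known dependency graph of low treewidth [9] or a known covariance with few outlying eigenvalues [10]. Arbitrary designs can be handled when the support is random [11]. Exact subset selection is tractable for certain block-structured sparse matrices [12]. None of these gives the best-subset rate for a worst-case support when the blocks are many, unknown and dependent on one another.

This paper obtains that rate for nested blocks, under the assumptions listed in the abstract. The method is stepwise regression with steps of up to $q$ variables, which takes polynomial time for fixed $q$. The contributions are as follows.

1. In a nested factor model, every linear combination of covariates is a sum of *nonnegatively correlated* combinations of at most $q_0=\prod_\ell(r_\ell+1)$ covariates (Theorem 1).
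2. Steps of size $q_0$ give the rate $q_0^2s\log p/n$, and steps of size $(7L)^Lq_0$ give $s\log p/n$ (Theorem 2). Neither bound involves the total number of factors, the loadings or the condition number of the design. Exact selection follows under a signal-strength condition.
3. The step size $q_0$ cannot be lowered. When each covariate loads on boundedly many factors, nesting is necessary for a bounded step size to work for all loadings (Theorem 3).
4. Under a hardness hypothesis from [13], three crossed partitions into pairs already rule out the best-subset rate for all polynomial-time estimators (Theorem 4).

The proofs use several older ideas. Sign-compatible decompositions into short vectors go back to Rockafellar [14], and they are built level by level in block-structured integer programming [15]. Our rounding step is the one used in balanced sampling [16]. Summing local optimality inequalities over a near-partition is standard in local search [17]. Greedy, forward–backward and swap methods for regression are studied in [18–20].

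Section 2 sets up the model and Section 3 describes the method. Section 4 states the statistical results and their converses. Section 5 gives examples and Section 6 concludes. All proofs are in Appendix A.

## 2. Quantile Regression and Nested Factor Model

### 2.1. Notations

The *size* $|v|_0$ of a vector is its number of nonzero entries. The space of vectors supported on $J$ is $\mathbb R^J$. We write $\langle u,v\rangle_A=u^TAv$ and $\|v\|_A^2=v^TAv$. The Schur complement $A/I$ is the matrix on $I^c$ satisfying
$$\|v_{I^c}\|_{A/I}=\min_{b\in\mathbb R^I}\|v-b\|_A .$$
The symbol $\triangle$ denotes symmetric difference, and $\phi(t)=\min(t^2,t)$ for $t\ge0$. Sample and population averages are $\mathbb P_n$ and $\mathbb P$.

### 2.2. Subset Selection for Smoothed Quantile Regression

We observe $n$ independent copies of $(x,y)\in\mathbb R^p\times\mathbb R$, where
$$y=x^T\beta^*+\varepsilon,\qquad \mathbb P(\varepsilon\le0\mid x)=\tau .\tag{2}$$
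Let $S=\operatorname{supp}(\beta^*)$, let $s\ge\max(|S|,1)$, and let $\Sigma=\mathbb E\,xx^T$. One covariate may be constant.

Let $\rho_\tau(t)=t(\tau-1\{t\le0\})$ and let $W$ be uniform on $[-1,1]$. The smoothed loss of [2] with the uniform kernel is
$$\mathcal L_h(t)=\mathbb E\,\rho_\tau(t+hW)=\rho_\tau(t)+\frac{(h-|t|)_+^2}{4h}.\tag{3}$$
Put $R_h(\beta)=\mathbb P_n\mathcal L_h(y-x^T\beta)$, and let $R_0$ be the unsmoothed loss. For a loss $R$ and a penalty $\lambda>0$, a model $J$ is scored by
$$\mathcal C(J)=\min_{\beta\in\mathbb R^J}R(\beta)+\lambda|J| .\tag{4}$$

### 2.3. Approximate Nested Factor Model

Let $\mathcal N(r_1,\dots,r_L)$ be the class of matrices, of any dimension, of the form
$$A=D+\sum_{\ell=1}^L\sum_{B\in\mathcal P_\ell}\Lambda_{\ell,B}\Lambda_{\ell,B}^T .\tag{5}$$
Here $D=\operatorname{diag}(\sigma_j^2)$ with all $\sigma_j>0$. The $\mathcal P_\ell$ are partitions of the indices, each refining the next. The matrix $\Lambda_{\ell,B}$ has $r_\ell$ columns, and its rows outside $B$ are zero. These are the covariances of multilevel factor models [21]. Define
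$$q_0=\prod_{\ell=1}^L(r_\ell+1).$$

**Assumption 1.** *For some $\kappa\ge1$, $L\ge1$ and $A\in\mathcal N(r_1,\dots,r_L)$, we have $A\preceq\Sigma\preceq\kappa A$.*

This holds in (1) whenever the loadings are nested as in (5) and the second-moment matrix of $(f,u)$ lies between the identity and $\kappa$ times the identity. Factors of different blocks may thus be correlated with each other and with the idiosyncratic terms. Neither $\Sigma$ nor its inverse needs any zero entry or low-rank submatrix.

## 3. Stepwise Variable Selection

### 3.1. Methodology

A stepwise search stalls when a useful predictor arises only through cancellation among many variables. The next theorem bounds the number of variables that such a cancellation needs.

Call nonzero vectors $v^1,\dots,v^N$ an *acute splitting* of $v$ for $A$ if they sum to $v$, are supported within $\operatorname{supp}(v)$, and satisfy $\langle v^t,v^{t'}\rangle_A\ge0$ for all $t,t'$. In particular, $\sum_t\|v^t\|_A^2\le\|v\|_A^2$.

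**Theorem 1.** *Let $A\in\mathcal N(r_1,\dots,r_L)$ and $\gamma>0$. Every vector $v$ has*

*(a) an acute splitting into at most $|v|_0$ pieces of size at most $q_0$;*

*(b) an acute splitting into pieces of size at most $(2+1/\gamma)^Lq_0$ whose sizes sum to at most $(1+\gamma)^L|v|_0$.*

Fix a step size $q$ and a maximal model size $m$. A *move* replaces $J$ by a model $J'$ with
$$|J'|\le m,\qquad |J'\triangle J|\le q,\qquad \mathcal C(J')<\mathcal C(J)-\lambda/5 .$$
A model is *stable* if it admits no move. The two parts of Theorem 1 lead to two regimes, which we treat together through a parameter $\chi$:

- **Short steps:** $q\ge q_0$ and $\chi=q_0$.
- **Long steps:** $q\ge(7L)^Lq_0$ and $\chi=1$.

**Lemma 1.** *Let $R$ be differentiable. In either regime, let $J$ be stable, put $U=J\cup S$, and suppose $|U|\le m$. Let $\hat\beta$ minimize $R$ on $\mathbb R^J$, and put $g=\nabla R(\hat\beta)$. Suppose that the inequalities of Assumption 1 hold on $\mathbb R^U$ and that, for some $M>0$,*
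$$R(\hat\beta+v)\le R(\hat\beta)+g^Tv+\tfrac M2\|v\|_\Sigma^2\qquad(v\in\mathbb R^U).$$
*Write $d_-=|S\setminus J|$, $d_+=|J\setminus S|$ and $\omega=\min_{b\in\mathbb R^{J\cap S}}\|\hat\beta-\beta^*-b\|_\Sigma$. Then*
$$|g^Tv|\le\sqrt{3\kappa\chi M\lambda d_-}\,\|v\|_\Sigma\qquad(v\in\mathbb R^U),\tag{6}$$
$$d_+\le6\kappa\chi\,(d_-+M\omega^2/\lambda).\tag{7}$$

The procedure lets the bandwidth shrink along with the estimation error.

1. Start from $J=\emptyset$ and $h=h_0$.
2. With loss $R_h$ and penalty $\lambda_h$, make moves in any order until $J$ is stable.
3. If $h>h_*$, halve $h$ and return to step 2. Otherwise output $\hat J=J$ and a minimizer $\hat\beta$ of $R_{h_*}$ on $\mathbb R^{\hat J}$.

No block, factor or loading is estimated.

### 3.2. Selection of the Tuning Parameters

For constants $c_0$ and $C_0$, set
$$m=\lceil C_0\chi^2s\rceil,\qquad h_*=\sqrt{\frac{m\log p}{n}},\qquad \lambda_h=\frac{c_0\,\phi(h)}{\chi s}.\tag{8}$$
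Let $h_0\ge\max(1,\|\beta^*\|_\Sigma)$ be $h_*$ times a power of two. It affects only the running time, and only logarithmically.

We also define a pruned model $\hat S$. It consists of those $j\in\hat J$ whose removal from $\hat J$ raises the minimum of $R_{h_*}$ by more than $C_0h_*^2$.

## 4. Theoretical Analysis

**Assumption 2.** *$\mathbb E\exp\{(v^Tx)^2/K^2\}\le2$ whenever $\|v\|_\Sigma\le1$.*

**Assumption 3.** *Given $x$, the error has a density $\pi(\cdot\mid x)$ with $\pi\le\bar\pi$ everywhere and $\pi\ge\underline\pi>0$ on $[-1,1]$.*

**Assumption 4.** *$|\pi(t\mid x)-\pi(0\mid x)|\le\bar\pi|t|$ for all $t$.*

The errors may be heteroscedastic and need no moments. We measure signal strength by the identifiability margin of best subset selection [22]:
$$\mu=\min\left\{\frac{\|\beta-\beta^*\|_\Sigma^2}{|S\setminus J|}:\ |J|\le m,\ S\not\subseteq J,\ \beta\in\mathbb R^J\right\}.$$
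Assumption 1 gives $\mu\ge\min_{j\in S}\sigma_j^2\beta_j^{*2}$.

**Theorem 2.** *Suppose Assumptions 1–3 hold. There are constants $c_0,C_0,C$, depending only on $\kappa,K,\underline\pi,\bar\pi$, with the following property. In either regime, if $p\ge n\ge C\chi^2s\log p$ and $p\ge2$, then with probability at least $1-1/p$:*

*(i) The procedure solves $O(mp^q\log(h_0/h_*))$ convex problems in at most $m$ variables, and*
$$\|\hat\beta-\beta^*\|_\Sigma^2\le C\chi^2\,\frac{s\log p}{n}.$$

*(ii) If $\mu\ge C\chi^2s\log p/n$, then $\hat S=S$.*

*(iii) If Assumption 4 holds, $n\ge m^3\log p\,\log^2n$ and $\mu\ge C\chi^2\log p/n$, then $\hat J=S$.*

Let $\chi$ be bounded and $s\le p^{1-c}$ for a fixed $c>0$. Then the rate in (i) and the margin in (iii) are of optimal order even for independent Gaussian covariates and errors [23,24].

Lemma 1 also applies to mean regression, where the cubic sample-size condition is not needed.

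**Corollary 1.** *Let $X$ be a fixed $n\times p$ matrix, and take $R(\beta)=\|y-X\beta\|_2^2/(2n)$ and $\Sigma=X^TX/n$.*

*(i) Suppose the inequalities of Assumption 1 hold for vectors of size at most $m$. Let $y=X\beta^*+\varepsilon$, with independent errors satisfying $\mathbb E\exp(t\varepsilon_i)\le\exp(t^2/2)$ for all $t$. There is $C=C(\kappa)$ such that, if $\lambda\ge C\chi\log p/n$ and $\mu\ge C\chi\lambda$, then with probability at least $1-1/p$ every stable $J$ with $|J\cup S|\le m$ equals $S$.*

*(ii) Suppose $\Sigma\in\mathcal N(r_1,\dots,r_L)$ and $\eta=(1+\gamma)^L-1<1$, and let $y$ be arbitrary. If no change of at most $(2+1/\gamma)^Lq_0$ variables lowers $\mathcal C(J)$, then $\mathcal C(J)\le\frac{1+\eta}{1-\eta}\min_{J'}\mathcal C(J')$.*

We turn to the converses. Say that step size $q$ *fails* on a class of designs if the following holds for every choice of tuning parameters. There is a Gaussian median regression model, with design in the class and $\|\beta^*\|_\Sigma=1$, for which the procedure run on the population loss returns $\hat\beta=0$.

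A *loading pattern* is a bipartite graph between covariates and factors. Its designs are the matrices $D+\Lambda\Lambda^T$ with $\Lambda$ vanishing off the edges.

**Theorem 3.** *(i) If $p\ge q_0$, every step size $q<q_0$ fails on $\mathcal N(r_1,\dots,r_L)$.*

*(ii) Consider a pattern with at most $k\ge1$ factors per covariate. Let $b$ be the largest number of covariates on a path. Every step size $q<b$ fails on its designs, and all its designs belong to $\mathcal N(k,\dots,k)$ with $L=2b+1$.*

Fix $k$ and a family of patterns. If $b$ is bounded over the family, one step size gives the best-subset rate for all loadings, by Theorem 2. Otherwise every fixed step size fails.

The last result concerns arbitrary algorithms. It is conditional on the following case of Assumption 1.4 in [13], where it is supported by low-degree and statistical-query lower bounds.

**Hypothesis H.** *Let $w=(-1,w')$, with $w'$ uniform among the vectors in $\{0,\pm1\}^p$ of size $s$. Fix $0<\nu\le0.1$ and let $n=o(\min(p,s^{2-\nu}))$. Distinguishing $n$ draws of $N(0,I_{p+1})$ from $n$ draws of $N(0,I_{p+1}-ww^T/(s+2))$, with success probability $1-o(1)$, takes time $p^{s^{\Omega(1)}}$.*

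**Theorem 4.** *Assume H. Fix $\alpha\in(0,1)$, and let $p=s^2$ and $n=\lceil s^{2-\alpha}\rceil$. Suppose an estimator achieves $\|\hat\beta-\beta^*\|_\Sigma\le1/5$ with probability $1-o(1)$, uniformly over $s$-sparse Gaussian regressions with error variance in $[1/2,1]$ and design in one of these classes:*

*(a) $\Sigma\in\mathcal N(r_1,\dots,r_L)$, where $q_0=s$;*

*(b) $A\preceq\Sigma\preceq35A$, where $s$ is even and $A=D+\Lambda\Lambda^T$ has one factor for each block of three partitions, all blocks having size at most two.*

*Then its running time is $p^{s^{\Omega(1)}}$.*

Under H, therefore, the long-step guarantee requires a running-time exponent that grows like a power of $q_0$. Without nesting, three factors per covariate already preclude that guarantee in polynomial time.

## 5. Examples

The table gives the short step size for several structures. In each case the blocks are unknown and their number is unrestricted.

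| Structure of $A$ | $q_0$ |
|---|---|
| One factor per block, including equicorrelation | $2$ |
| $k$ global factors, as in [5], of any strength | $k+1$ |
| One market factor and one factor per sector | $4$ |
| Blocks of size at most $b$ with arbitrary positive definite covariance | $b$ |
| The same blocks plus $k$ global factors | $b(k+1)$ |

For the last two rows, a positive definite $b\times b$ matrix is a positive multiple of the identity plus a positive semidefinite matrix of rank at most $b-1$.

In the third row, take $p/10$ sectors with $p\gg n$. The factors then outnumber the observations, and the bound of [8] does not tend to zero. Under Assumptions 1–3, steps of four variables attain the rate $s\log p/n$, while steps of three can fail.

## 6. Conclusions

Under Assumptions 1–3 with fixed $q_0$, nested factors do not prevent a polynomial-time method from attaining the best-subset rate, however numerous or strong they are. The critical step size is $\prod_\ell(r_\ell+1)$.

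The results have limits. A scan of all moves takes up to $p^q$ fits, so the procedure is practical only for small $q$. Theorem 4 does not exclude faster methods that use more observations. The tuning uses upper bounds on $s$ and $\|\beta^*\|_\Sigma$ and the constants in the assumptions. For the quantile loss, the optimal selection margin is proved only under the cubic sample-size condition of Theorem 2(iii). Heavy-tailed covariates and numerical performance remain to be studied.

## Appendix A

### Appendix A.1. Proof of Theorem 1

We use induction on $L$. For $L=0$ the matrix is diagonal, and we split $v$ into its nonzero coordinates.

For $L\ge1$, vectors supported on different blocks of $\mathcal P_L$ are orthogonal. It therefore suffices to treat $A=A'+\Lambda\Lambda^T$, where $A'\in\mathcal N(r_1,\dots,r_{L-1})$ and $\Lambda$ has $r=r_L$ columns. Let $u^1,\dots,u^N$ be an acute splitting of $v\ne0$ for $A'$, with sizes $n_i\le q'$. Put
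$$a_i=\Lambda^Tu^i-\frac{\Lambda^Tv}{N},\qquad \mathcal K=\Big\{\theta\in[0,\infty)^N:\sum_i\theta_ia_i=0\Big\}.$$
The cone $\mathcal K$ contains $\mathbf 1$.

Suppose $\mathbf 1=\sum_t\theta^t$ with $\theta^t\in\mathcal K$, and put $v^t=\sum_i\theta^t_iu^i$. These vectors sum to $v$, and their $A'$-inner products are nonnegative. Moreover,
$$\Lambda^Tv^t=\Big(\frac1N\sum_i\theta_i^t\Big)\Lambda^Tv$$
is a nonnegative multiple of one fixed vector. After discarding zero vectors, the $v^t$ are thus an acute splitting for $A$. The size of $v^t$ is at most the sum of the $n_i$ over $\operatorname{supp}(\theta^t)$. It remains to choose the $\theta^t$.

(a) An extreme ray of $\mathcal K$ has at most $r+1$ nonzero entries. By Carathéodory's theorem, $\mathbf 1$ is a sum of at most $N$ vectors on extreme rays. The number of pieces does not grow, and their sizes are at most $(r+1)q'$.

(b) Give index $i$ weight $n_i$, put $w=(r+1)q'$, and start with the remainder $\rho=\mathbf 1$. While $\operatorname{supp}(\rho)$ has weight above $(1+1/\gamma)w$, consider the polytope
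$$\Big\{z\in[0,1]^{\operatorname{supp}(\rho)}:\ \sum_iz_i\rho_ia_i=0,\ \ \sum_iz_in_i=(1+1/\gamma)w\Big\}.$$
It contains a constant vector, so it has a vertex $z$. At most $r+1$ entries of $z$ lie in $(0,1)$, and these have total weight at most $w$. The entries equal to one therefore have total weight between $w/\gamma$ and $(1+1/\gamma)w$.

Output $\theta=(z_i\rho_i)_i$ and replace $\rho$ by $\rho-\theta\in\mathcal K$. The indices with $z_i=1$ leave the support for good. When the loop ends, output $\rho$.

Each output has support of weight at most $(2+1/\gamma)w$. In each round, the fractional indices weigh at most $\gamma$ times the departing ones. The total weight of all outputs is thus at most $(1+\gamma)\sum_in_i$. ∎

### Appendix A.2. Proof of Lemma 1

The class $\mathcal N(r_1,\dots,r_L)$ is closed under taking principal submatrices. It is also closed under Schur complements. Indeed, let $A=A'+\Lambda\Lambda^T$ as above. Then $A/I\succeq A'/I$. The inverses of these two matrices are principal submatrices of $A^{-1}$ and $A'^{-1}$, so they differ by a matrix of rank at most $r$. Hence $A/I-A'/I$ is positive semidefinite of rank at most $r$, and induction applies.

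Restrict all matrices to $U$. Put $I=J\cap S$, $d=d_-+d_+$ and $\Delta=\hat\beta-\beta^*$. Note that $g_J=0$.

**Proof of (6).** Split $v_{S\setminus J}$ for $A/J$. For short steps use Theorem 1(a). For long steps use Theorem 1(b) with $\gamma=1/(5L)$, so that $(1+\gamma)^L\le5/4$ and $2+1/\gamma\le7L$. The pieces $v^t$ have size at most $q$ and total size at most $\frac54\chi d_-$.

Extend each piece on $J$ to a vector $\tilde v^t$ with $\|\tilde v^t\|_A=\|v^t\|_{A/J}$. Then
$$\sum_t\|\tilde v^t\|_\Sigma^2\le\kappa\|v\|_\Sigma^2,\qquad \sum_tg^T\tilde v^t=g^Tv .$$
Minimize the quadratic upper bound on $R$ along $\tilde v^t$. Stability against $J\cup\operatorname{supp}(v^t)$ gives
$$\frac{(g^T\tilde v^t)^2}{2M\|\tilde v^t\|_\Sigma^2}\le\lambda|v^t|_0+\frac\lambda5\le\frac65\lambda|v^t|_0 .$$
The Cauchy–Schwarz inequality now yields (6).

For the rest of the proof, let $B=A/I$ and $v=\Delta_{J\triangle S}$, so that $\|v\|_B\le\omega$.

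**Proof of (7) for short steps.** Let $\Theta=B^{-1}$. Split an arbitrary vector $u$ for $B$ by Theorem 1(a). Let $u^{(j)}$ be the sum of the pieces whose support contains $j$. Its $j$th entry is $u_j$, and acuteness gives $\|u^{(j)}\|_B^2\le\langle u^{(j)},u\rangle_B$. The least squared $B$-norm of a vector with $j$th entry $u_j$ is $u_j^2/\Theta_{jj}$. Therefore
$$\sum_j\frac{u_j^2}{\Theta_{jj}}\le\sum_t|u^t|_0\,\langle u^t,u\rangle_B\le q_0\|u\|_B^2 .\tag{A1}$$
Equivalently, $\Theta\preceq q_0\operatorname{diag}(\Theta)$.

Let $T=J\setminus S$ and $\Theta'=(B_{TT})^{-1}$. By block inversion, $\Theta_{TT}-\Theta'$ is positive semidefinite of rank at most $d_-$. It is also bounded above by $q_0\operatorname{diag}(\Theta_{TT})$. Normalizing by this diagonal and taking the trace gives
$$\sum_{j\in T}\Big(1-\frac{\Theta'_{jj}}{\Theta_{jj}}\Big)\le q_0d_- .\tag{A2}$$

For $j\in T$ there is $u\in\mathbb R^J$ with $u_j=\hat\beta_j=v_j$ and $\|u\|_A^2=v_j^2/\Theta'_{jj}$. The vector $\hat\beta-u$ is supported on $J\setminus\{j\}$. Stability thus gives $\frac45\lambda\le\frac{\kappa M}{2}v_j^2/\Theta'_{jj}$, and so $\Theta'_{jj}\le\kappa Mv_j^2/\lambda$. With (A1) and (A2),
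$$d_+\le q_0d_-+q_0\kappa M\omega^2/\lambda .$$

**Proof of (7) for long steps.** Stability forces $\hat\beta_j\ne0$ for $j\in J$, so $|v|_0=d$. Split $v$ for $B$ by Theorem 1(b) into $N$ pieces, and put $\eta=(1+\gamma)^L-1$. Extend the pieces on $I$ as before. If $c_j\ge1$ pieces contain $j$, then $\sum_j(c_j-1)\le\eta d$.

Form $J_t$ from $J$ by adding the indices of $v^t$ that lie in $S\setminus J$, and deleting those indices of $v^t$ in $J\setminus S$ that have $c_j=1$. Then $\hat\beta-\tilde v^t\in\mathbb R^{J_t}$, $J_t\subseteq U$ and $|J_t\triangle J|\le q$. Also,
$$\sum_t(|J_t|-|J|)\le d_--d_++\eta d .$$
Consequently,
$$\sum_t\{\mathcal C(J_t)-\mathcal C(J)\}\le-g^T\Delta+\frac{\kappa M}2\omega^2+\lambda(d_--d_++\eta d).\tag{A3}$$

Take $\gamma=1/(5L)$, so that $\eta\le1/4$ and $N\le5d/4$. By stability, the left side of (A3) is at least $-\lambda d/4$. Since $g_I=0$, (6) gives
$$2|g^T\Delta|\le2\omega\sqrt{3\kappa M\lambda d_-}\le3\kappa\lambda d_-+M\omega^2 .$$
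Rearranging yields $d_+\le(3+3\kappa)d_-+(1+\kappa)M\omega^2/\lambda$, which implies (7). ∎

### Appendix A.3. Proof of Theorem 2

Put $\delta=m\log p/n=h_*^2$, and define
$$H=\mathbb E[\pi(0\mid x)xx^T],\qquad \xi=\mathbb P_n[(1\{\varepsilon\le0\}-\tau)x].$$
Let $V_J$ be the $H$-orthogonal complement of $\mathbb R^{J\cap S}$ in $\mathbb R^{J\cup S}$. The following lemma is proved after the theorem.

**Lemma A1.** *Suppose Assumptions 2 and 3 hold, $p\ge n$ and $m\ge s$. There are positive constants $c$ and $c_1\le1\le C_1$, depending only on $K,\underline\pi,\bar\pi$, such that the following holds with probability at least $1-1/p$ when $\delta\le c$. For all $h\ge\sqrt\delta$ and all $\Delta,v$ supported on a common set of at most $2m$ indices, with $\beta=\beta^*+\Delta$ and $M_h=C_1/\max(1,h)$,*
$$R_h(\beta+v)\le R_h(\beta)+\nabla R_h(\beta)^Tv+\tfrac12M_h\|v\|_\Sigma^2,\tag{A4}$$
$$c_1\phi(\|\Delta\|_\Sigma)-C_1\phi(h)\le R_h(\beta)-R_h(\beta^*)\le C_1\|\Delta\|_\Sigma,\tag{A5}$$
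$$R_h(\beta^*)-R_0(\beta^*)\le C_1\phi(h).\tag{A6}$$
*For all $J$ and $a\in V_J$,*
$$|\xi^Ta|\le C_1\sqrt{|J\triangle S|\log p/n}\,\|a\|_\Sigma .\tag{A7}$$
*Under Assumption 4, with $t=\|\Delta\|_\Sigma+h$,*
$$|(\nabla R_h(\beta)-\xi-H\Delta)^Tv|\le C_1\big(\sqrt{\delta t\log n}+t^2\big)\|v\|_\Sigma .\tag{A8}$$

**Proof of Theorem 2.** Work on the event of Lemma A1, and set $c_0=c_1^2/(12\kappa C_1)$. The constants $C_2,\dots,C_5$ below do not depend on $C_0$. We choose $C_0\ge C_1$ large in terms of them, and then $C$ large in terms of $C_0$. In particular, $\delta\le c$.

(i) First let $J$ be stable at a bandwidth $h\ge h_*$, with $|J\cup S|\le m$. Let $\hat\beta=\beta^*+\Delta$ be its fit. Since $M_h\phi(h)=C_1\min(h,1)^2$, convexity and (6) give
$$R_h(\hat\beta)-R_h(\beta^*)\le\tfrac12c_1\min(h,1)\|\Delta\|_\Sigma .$$
If $\|\Delta\|_\Sigma\ge h$, then $\phi(\|\Delta\|_\Sigma)\ge\min(h,1)\|\Delta\|_\Sigma$. Comparison with (A5) yields the first two bounds below, with $C_2=2C_1/c_1$. The third follows from (7) and $M_hh^2=C_1\phi(h)$.
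$$\|\Delta\|_\Sigma\le C_2h,\qquad R_h(\hat\beta)-R_h(\beta^*)\le C_1\phi(h),\qquad |J|\le C_3\chi^2s .\tag{A9}$$

Put $C_4=8C_1+c_0C_3$. We claim that each stage starts from a model satisfying
$$\mathcal C(J)\le R_h(\beta^*)+C_4\chi\,\phi(h).\tag{A10}$$
At the first stage this follows from the upper bound in (A5) with $\beta=0$, because $\phi(h_0)=h_0\ge\|\beta^*\|_\Sigma$.

Moves preserve (A10). By (A5), every model visited also satisfies
$$\mathcal C(J)\ge R_h(\beta^*)-C_1\phi(h)+\lambda_h|J| .$$
Hence $|J|\le(C_4+C_1)\chi^2s/c_0\le m-s$ for large $C_0$. The criterion falls by at most $m\lambda_h$ during the stage, so there are at most $5m$ moves. The stage ends at a stable model with $|J\cup S|\le m$, which satisfies (A9).

Let $h'=h/2$. The loss increases with the bandwidth, and $\phi(h)\le4\phi(h')$. By (A6) and (A9),
$$R_{h'}(\hat\beta)\le R_h(\hat\beta)\le R_0(\beta^*)+2C_1\phi(h)\le R_{h'}(\beta^*)+8C_1\phi(h').$$
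Also $\lambda_{h'}|J|\le c_0C_3\chi\phi(h')$. This proves (A10) for the next stage. Applying (A9) at $h_*$ gives the error bound. Each model has at most $p^q$ neighbors, which gives the number of fits.

(ii) If $S\not\subseteq\hat J$, then $\mu\le C_2^2\delta$ by (A9). This is impossible for large $C$, so $S\subseteq\hat J$. Write $\mathcal R(J)$ for the minimum of $R_{h_*}$ on $\mathbb R^J$. For $j\in\hat J\setminus S$, (A5) gives
$$\mathcal R(\hat J\setminus\{j\})\le R_{h_*}(\beta^*)\le\mathcal R(\hat J)+C_1\delta .$$
For $j\in S$, it gives
$$\mathcal R(\hat J\setminus\{j\})-\mathcal R(\hat J)\ge c_1\phi(\sqrt\mu)-C_1\delta .$$
The hypotheses imply $C\delta/(2C_0)\le\min(\mu,1)$. The right side therefore exceeds $C_0\delta$ for large $C$. Thus $\hat S=S$.

(iii) Use the notation of Lemma 1 at the last stage. There $M=C_1$, and $\lambda$ lies between $c_0C_0\chi\log p/n$ and twice that value. Suppose $d=|\hat J\triangle S|\ge1$.

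Let $a$ be the $H$-orthogonal projection of $\Delta$ onto $V_{\hat J}$. Then $\omega\le\|a\|_\Sigma$ and
$$\underline\pi\|a\|_\Sigma^2\le a^TH\Delta=g^Ta-\xi^Ta-(g-\xi-H\Delta)^Ta .$$
Bound the three terms by (6), (A7) and (A8). In (A8) we have $t\le(C_2+1)\sqrt\delta$, and the sample-size condition says that $\delta^{3/2}\log n\le\log p/n$. We obtain
$$\omega^2\le C_5\,(\chi\lambda d_-+d\log p/n).\tag{A11}$$

Insert this in (7). For large $C_0$, the term containing $d\log p/n$ contributes at most $d/2$. Hence $d\le C'\chi^2d_-$ for a constant $C'$. In particular $d_-\ge1$, and
$$\mu d_-\le\omega^2\le C''\chi^2d_-\log p/n .$$
This contradicts the margin condition once $C>C''$. ∎

**Proof of Lemma A1.** Here $C$ denotes constants depending only on $K,\underline\pi,\bar\pi$.

*Step 1: sets.* Consider open or closed half-spaces in $(\varepsilon,x)$ that involve at most $2m$ covariates. By Sauer's lemma, intersections of at most three of them have growth function $\mathcal S(2n)\le p^{Cm}$.

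The relative Vapnik–Chervonenkis inequality [25, Theorem 5.1] states that, with probability at least $1-2\alpha$, every set $F$ in such a class satisfies
$$|\mathbb P_nF-\mathbb PF|\le2\sqrt{\max(\mathbb P_nF,\mathbb PF)\,\log(4\mathcal S(2n)/\alpha)/n}.$$
So, with probability at least $1-1/(3p)$,
$$|\mathbb P_nF-\mathbb PF|\le C(\sqrt{\delta\,\mathbb PF}+\delta),\qquad \mathbb P_nF\le2\,\mathbb PF+C\delta .\tag{A12}$$

*Step 2: tails.* Let $Z=v^Tx$ and $b=2K\sqrt{\log(1/\delta)}$. For fixed $v$ with $\|v\|_\Sigma\le2$, Assumption 2 gives
$$\mathbb E\exp\{(|Z|-b)_+^2/(4K^2)\}\le1+2\delta .$$
On each support of size $2m$, the unit $\Sigma$-ball lies in the convex hull of at most $5^{2m}$ vectors of norm two. Apply Chernoff's bound to all these vectors and use convexity in $v$. With probability at least $1-1/(3p)$,
$$\mathbb P_n(|Z|-b)_+^2\le C\delta\qquad\text{whenever }|v|_0\le2m,\ \|v\|_\Sigma\le1 .$$
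For such $v$ we have $\mathbb P(|Z|>u)\le2\exp(-u^2/K^2)$, so (A12) gives $\mathbb P_n(|Z|>b)\le C\delta$. By Cauchy–Schwarz, $\mathbb P_n(|Z|-b)_+\le C\delta$. Integrating the tail gives the same bound under $\mathbb P$.

*Step 3: weighted sets.* Let $F$ be an intersection of at most two of the half-spaces. Integrate (A12), applied to $F\cap\{\pm Z>u\}$, over $u\in[0,b]$ against $du$ and against $2u\,du$. Adding the tails from Step 2 gives
$$|(\mathbb P_n-\mathbb P)(1_FZ)|\le C\sqrt\delta\,\min(1,b\sqrt{\mathbb PF})+Cb\delta,\tag{A13}$$
$$\mathbb P_n(1_FZ^2)\le4\,\mathbb P(1_FZ^2)+Cb^2\delta .\tag{A14}$$
Note that $b\delta\le b^2\delta\le C\sqrt\delta$ and $b^2\le C\log n$.

*Step 4: (A4)–(A6).* Let $\|v\|_\Sigma=1$. The function $u\mapsto R_h(\beta+uv)$ has a Lipschitz derivative. Its second derivative is almost everywhere $\mathbb P_n(1_FZ^2)/(2h)$, where $F=\{|\varepsilon-x^T(\Delta+uv)|\le h\}$. Since $\mathbb P(1_FZ^2)\le\min(2\bar\pi h,1)$ and $h\ge\sqrt\delta$, (A14) gives (A4).

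The loss is 1-Lipschitz, so (A14) with $F$ the whole space gives the upper bound in (A5). By (3),
$$R_h(\beta^*)-R_0(\beta^*)\le\tfrac h4\,\mathbb P_n(|\varepsilon|\le h),$$
and (A12) gives (A6).

For the lower bound in (A5), put $z=x^T\Delta$ and write
$$\rho_\tau(\varepsilon-z)-\rho_\tau(\varepsilon)=\int_0^1z\,(1\{\varepsilon\le uz\}-\tau)\,du .$$
The conditional mean is at least $\underline\pi\phi(|z|)/2$. By Assumption 2 and the Paley–Zygmund inequality, the mean is at least $2c_1\phi(\|\Delta\|_\Sigma)$ for some $c_1>0$. By (A13), the sample mean differs from it by at most $C\sqrt\delta\|\Delta\|_\Sigma$. For small $\delta$, this deviation is at most $c_1\phi(\|\Delta\|_\Sigma)+C'\delta$. Now use $R_h\ge R_0$, (A6) and $\delta\le\phi(h)$, enlarging $C_1$ as needed.

*Step 5: (A7).* For fixed $a$, the quantity $\xi^Ta$ is an average of independent centered variables with sub-Gaussian norm at most $K\|a\|_\Sigma$. There are at most $p^d$ models with $|J\triangle S|=d$. Each corresponding $V_J$ is deterministic and has dimension $d$. A union bound over half-nets of size $5^d$, and over $d\ge1$, gives (A7) with probability at least $1-1/(3p)$.

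*Step 6: (A8).* For $\|v\|_\Sigma=1$,
$$(\nabla R_h(\beta)-\xi)^Tv=\mathbb E_W\,\mathbb P_n\big[(1\{\varepsilon\le z+hW\}-1\{\varepsilon\le0\})Z\big].$$
For each value of $W$, the difference of indicators equals $1_{F_1}-1_{F_2}$, with $F_1,F_2$ as in Step 3 and $\mathbb PF_i\le\bar\pi t$. By (A13), replacing $\mathbb P_n$ by $\mathbb P$ costs at most $C\sqrt{\delta t\log n}$. By Assumption 4 and $\mathbb EW=0$, the population value differs from $v^TH\Delta$ by at most $\bar\pi\,\mathbb E[(z+hW)^2|Z|]\le Ct^2$. ∎

### Appendix A.4. Proof of Corollary 1

(i) Here $M=1$, and $g=\xi+H\Delta$ holds exactly with $H=\Sigma$ and $\xi=-X^T\varepsilon/n$. The union bound of Step 5 gives (A7) for all $J$ with $|J\cup S|\le m$. Together with (6), this gives (A11).

For $\lambda\ge C\chi\log p/n$, inequality (7) then yields $d\le C'\chi^2d_-$ and $\omega^2\le C''\chi\lambda d_-$. If $d\ge1$, then $d_-\ge1$ and $\mu\le C''\chi\lambda$, a contradiction for large $C$.

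(ii) Let $\beta^*$ minimize $R(\beta)+\lambda|\beta|_0$, and let $S$ be its support. The derivation of (A3) applies with $\kappa=M=1$, and its left side is now nonnegative. Moreover,
$$-g^T\Delta+\tfrac12\omega^2\le-g^T\Delta+\tfrac12\|\Delta\|_\Sigma^2=R(\beta^*)-R(\hat\beta).$$
Hence $\mathcal C(J)\le\mathcal C(S)+\eta\lambda d\le\mathcal C(S)+\eta\{\mathcal C(J)+\mathcal C(S)\}$. ∎

### Appendix A.5. Proof of Theorem 3

Let $B$ be a positive semidefinite matrix on a set $S$ whose kernel is spanned by $\mathbf 1$. Let $x_S$ be centered Gaussian with covariance $B+\sigma^2I$. Let the other covariates and $\varepsilon$ be independent standard normal variables. Take $\beta^*_S=\mathbf 1/(\sigma\sqrt{|S|})$. Then
$$\|\beta^*\|_\Sigma=1,\qquad \operatorname{Cov}(x_S,y)=\sigma\mathbf 1/\sqrt{|S|}.$$

Every proper principal submatrix of $B$ is positive definite. As $\sigma\to0$, the variance of $y$ explained by any set of fewer than $|S|$ covariates therefore tends to zero. At $\tau=1/2$, the population loss is a continuous increasing function of the residual variance. For small $\sigma$ and $q<|S|$, the empty model is thus stable at each of the finitely many bandwidths.

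(i) Take $|S|=q_0$ and $B=I-\mathbf 1\mathbf 1^T/q_0$. Arrange $S$ so that each block on level $\ell$ consists of $r_\ell+1$ blocks of level $\ell-1$, with singletons on level 0. For each block, consider the vectors supported on it that are constant on its sub-blocks and sum to zero.

These spaces have dimension $r_\ell$, are mutually orthogonal, and together span $\mathbf 1^\perp$. So $B$ is the sum of the projections onto them, and $\Sigma\in\mathcal N(r_1,\dots,r_L)$.

(ii) Take a path containing $b$ covariates. Give each factor lying between two consecutive covariates the loadings $1$ and $-1$ on them. Set all other loadings to zero. Then $B=\Lambda\Lambda^T$, restricted to these covariates, is the Laplacian of a path, and the argument above applies.

For the second claim, take a depth-first search forest of the pattern. Every edge joins a vertex to one of its ancestors, and every path from a root has at most $2b+1$ vertices. Assign each factor to the highest vertex among itself and its neighbors. All its neighbors then lie in the subtree of that vertex, and each vertex receives at most $k$ factors.

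The covariates in the subtrees rooted at a given depth form disjoint blocks. Completing each depth with singletons gives nested partitions as in (5). ∎

### Appendix A.6. Proof of Theorem 4

The reduction to regression is that of [8,13]. What we add is that its designs belong to classes (a) and (b).

Regress the first coordinate on the others. Under the null, $\Sigma=I$, $\beta^*=0$ and the error variance is one. Under the alternative, the joint precision matrix is $I+ww^T$. Hence $\beta^*=w'/2$, the error variance is $1/2$, and
$$\Sigma=I-\frac{w'w'^T}{s+2}\preceq I,\qquad \|\beta^*\|_\Sigma^2=\frac{s}{2(s+2)}\ge\frac14\quad(s\ge2).$$
With probability $1-o(1)$, the estimator has $\|\hat\beta\|_2\le1/5$ under the null and $\|\hat\beta\|_2\ge\|\hat\beta\|_\Sigma\ge3/10$ under the alternative. It therefore solves the testing problem.

The null design lies in both classes. Up to signs, the alternative design on $\operatorname{supp}(w')$ is
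$$\frac{s}{s+2}\,P+\frac2{s+2}\,I,\qquad P=I-\frac{\mathbf 1\mathbf 1^T}{s},$$
and it is the identity elsewhere. By Appendix A.5, it lies in class (a).

For every even $s$, there is a 3-regular bipartite multigraph on $s$ vertices whose second adjacency eigenvalue is at most $2\sqrt2$ [26]. Its Laplacian $B$ satisfies $(3-2\sqrt2)P\preceq B\preceq6P$. Replacing $P$ by $B/6$ gives a matrix $A$ with $A\preceq\Sigma\preceq35A$. The Laplacian has one factor per edge, and the edges split into three perfect matchings by König's theorem. The design thus lies in class (b). ∎
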